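# Universal Compression of Hereditary Classes over Large Alphabets

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the limiting per-sample redundancy of $n$ independent samples over $k$ symbols for every class of distributions closed under conditioning. Throughout the range $\log^2k\ll n\ll k$, it depends on a single parameter $\gamma$ of the class. It tends to $\gamma$ in the worst case and to an explicit function of $\gamma$ on average. If $\gamma=\infty$, it is asymptotically that of unconstrained distributions. For classes also closed under capping large probabilities, such as monotone and $m$-modal distributions, the range extends to $\log k\ll n\ll k$. Both ranges are sharp. In particular, if a class of the latter kind has vanishing per-sample redundancy for some superlinear $k$, then it does for every $k=\exp(o(n))$.**

## I. Introduction

A universal code compresses samples from a distribution about which it knows only that it lies in a given class. Let $\mathcal Q$ be a class of distributions over a finite alphabet $A$, and identify a code for $n$ samples with a distribution $Q_n$ over $A^n$. The *average* and *worst-case* redundancies are

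$$\overline R(\mathcal Q^n)=\inf_{Q_n}\sup_{P\in\mathcal Q}D(P^n\|Q_n),\qquad \hat R(\mathcal Q^n)=\inf_{Q_n}\sup_{P\in\mathcal Q}\max_{x^n}\log\frac{P^n(x^n)}{Q_n(x^n)},$$

where $D$ is the KL divergence and logarithms are natural. Clearly $0\le\overline R\le\hat R$.

Over a large alphabet, compression depends on prior knowledge. We may know which surnames are more common than which, or know this only roughly. We may know that a distribution has few modes, or that words with similar embeddings have similar probabilities. Each of these statements compares the probabilities of symbols, and so remains true when other symbols are discarded.

Two benchmarks show how much such knowledge can matter over $k$ symbols.

1) With no constraint and $n=o(k)$, both redundancies are $(1+o(1))\,n\log(k/n)$. The per-sample redundancy vanishes only for $k=o(n)$. See [1], [2].

2) For monotone and $m$-modal distributions, Acharya, Jafarpour, Orlitsky, and Suresh [1] showed that the average per-sample redundancy vanishes for $k=\exp(o(n/\log n))$, but not for $k=\exp(\Omega(n))$.

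Which kinds of knowledge produce this exponential gain? Does any produce an intermediate one, working up to $k=n^2$ or $k=n^{\log n}$ and no further? When the knowledge is insufficient, how much redundancy remains? We answer these questions for all knowledge that survives the discarding of symbols.

## II. Terminology

Let $\mathcal X$ be any set of potential symbols. A *hereditary class* $\mathcal P$ assigns to each finite $A\subseteq\mathcal X$ a set $\mathcal P_A$ of distributions over $A$, not all of these sets being empty, such that

$$P\in\mathcal P_A,\quad Y\subseteq A,\quad P(Y)>0\quad\Longrightarrow\quad P(\cdot\mid Y)\in\mathcal P_Y .$$

For example, any family of nonnegative weight functions on $\mathcal X$ gives a hereditary class by normalizing over each $A$. We write $\overline R(n,k)$ and $\hat R(n,k)$ for the suprema of $\overline R(\mathcal P_A^n)$ and $\hat R(\mathcal P_A^n)$ over nonempty $\mathcal P_A$ with $|A|\le k$.

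The class is *closed under capping* if, for $P\in\mathcal P_A$ and $t>0$, the distribution proportional to $\min(P,t)$ is in $\mathcal P_A$. It is *ordinal* if the same holds for $\psi(P)$, whenever $\psi$ is nondecreasing, $\psi(0)=0$, and $\psi(P)$ is not identically zero. The sets $\{P\ge t\}$, $t>0$, are the *level sets* of $P$.

For $\lambda\in[0,1]$ and nonempty $B\subseteq Y$, let $U_B^\lambda$ be the distribution over $Y$ proportional to $1$ on $B$ and to $\lambda$ elsewhere. We say that $\mathcal P$ *contains $\lambda$-cubes* if, for every $r$ and every $\delta>0$, there is an $r$-element set $Y$ such that each $U_B^\lambda$ is within $\ell_1$ distance $\delta$ of a member of $\mathcal P_Y$. The *contrast* of $\mathcal P$ is

$$\gamma=\sup\{\log(1/\lambda):\mathcal P\text{ contains }\lambda\text{-cubes}\}\in[0,\infty],$$

with $\gamma=0$ if there is no such $\lambda$. The set of such $\lambda$ is closed, because $U_B^\lambda$ is continuous in $\lambda$. Hence a class of contrast $\gamma>0$ contains $e^{-\gamma}$-cubes.

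Let $\sigma(0)=0$ and, for $0<\gamma<\infty$,

$$\sigma(\gamma)=\frac{\gamma}{1-e^{-\gamma}}-1-\log\frac{\gamma}{1-e^{-\gamma}} .$$

We use three standard facts.

- **(F1)** $\hat R(\mathcal Q^n)=\log\sum_{x^n}\sup_{P\in\mathcal Q}P^n(x^n)$ [3]. Each type contributes at most 1 to the sum, so $\hat R\le\log\binom{n+k-1}{n}$ when $|A|\le k$.
- **(F2)** $\overline R(\mathcal Q^n)$ is the supremum, over finitely supported priors on $P\in\mathcal Q$, of $I(P;X^n)=\min_{Q_n}\mathbb E\,D(P^n\|Q_n)$. This is the redundancy-capacity theorem [4].
- **(F3)** Suppose $\mathbb E\log(P^n(X^n)/Q_n(X^n))\le\rho$ whenever $P\in\mathcal Q$ and $X^n$ is a uniformly random rearrangement of a fixed sequence. Then $\hat R(\mathcal Q^n)\le\rho$. To see this, average $Q_n$ over rearrangements and apply Jensen's inequality.

## III. Related Work

Coding of monotone distributions goes back to Elias [5], and block codes were studied in [6]. Shamir [7] showed that their redundancy is $n^{1/3+o(1)}$ for $n^{1/3}\le k=O(n)$. The closest work to ours is [1], which bounded their average redundancy by $\sqrt{20n\log k\log n}$ by averaging over fixed intervals, and then treated $m$-modal distributions. These methods rely on the linear order of the alphabet.

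For general classes, redundancy has been bounded through metric entropy [8], [9]. For a fixed class over $\mathbb N$ and $n\to\infty$, Hosseini and Santhanam [10] characterized vanishing per-sample redundancy by a tail condition. In our setting the alphabet grows faster than $n$. Lechner and Ben-David [11] showed that no dimension, in their sense, characterizes learnability of arbitrary distribution classes. Conditions on the VC dimension of level sets were used for shape-constrained estimation in [12].

Our combinatorial tools come from learning theory. The dimensions below are variants of the scale-sensitive dimensions of [13], for which results at the exact scale were recently obtained in [14]. Lemma 2 and its proof are due to Alon, Hanneke, Holzman, and Moran [15], and Lemma 3 is the classical double-sample argument. The localization in Lemma 4 parallels that of Kerr and Li [16]. Repeated deletion, as in Lemma 5, appears in the monotone compression schemes of [17]. Finally, our main theorem resembles the Alekseev–Bollobás–Thomason theorem [18], [19], in which one parameter determines the entropy of a hereditary class of graphs.

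## IV. Results

Our main result is Theorem 10. Let $\mathcal P$ be any hereditary class, with contrast $\gamma$, and let $k\to\infty$ with $\log^2k=o(n)$ and $n=o(k)$. If $\gamma<\infty$, then

$$\frac{\hat R(n,k)}{n}\to\gamma\qquad\text{and}\qquad\frac{\overline R(n,k)}{n}\to\sigma(\gamma).\tag{1}$$

If $\gamma=\infty$, then

$$\hat R(n,k)\sim\overline R(n,k)\sim n\log\frac kn .\tag{2}$$

For classes closed under capping, the condition $\log^2k=o(n)$ weakens to $\log k=o(n)$. Proposition 12 shows that neither condition can be relaxed.

Thus no hereditary class has its threshold at $k=n^2$ or $k=n^{\log n}$. Moreover, the limiting average redundancy is the same function of the limiting worst-case redundancy for all classes. The following examples are all closed under capping.

- *Monotone and $m$-modal distributions* cannot approximate long alternating patterns, so $\gamma=0$.
- *Roughly monotone distributions* satisfy $P(y)\le KP(x)$ for all $x<y$, with $K\ge1$. They contain $1/K$-cubes and no cubes with smaller $\lambda$, so $\gamma=\log K$. Knowing the order only up to a factor of two therefore costs 1 bit per sample in the worst case and $0.086\ldots$ bits on average.
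- *Smooth distributions over embeddings* have unit vectors of $\ell_2$ as symbols and satisfy $|\log P(x)-\log P(y)|\le\kappa\|x-y\|$. Here $\gamma=\sqrt2\kappa$. Orthonormal vectors give the cubes, and among any $r$ unit vectors some two are within distance $\sqrt{2r/(r-1)}$.

Corollary 11 gives a corresponding gap for learning. Either a hereditary class can be learned to any fixed KL accuracy from $O(\log^2k)$ samples, or it needs $\Omega(k)$ samples even for some fixed $\ell_1$ accuracy.

In Section VIII we obtain a rate. Theorem 9 shows that if the level sets have VC dimension at most $d$ and $n\ge3d\log k$, then

$$\hat R=O\!\left(n^{1/3}(d\log k)^{2/3}\log^4\frac{n}{d\log k}\right).$$

For $m$-modal distributions one can take $d=2m+2$, so even their worst-case redundancy is $o(n)$ whenever $(m+1)\log k=o(n)$.

Finally, Theorem 13 shows that every ordinal class has one of three redundancies: $O(\log k)$, that of monotone distributions up to the factor $\log^4(n/\log k)$, or that of unconstrained distributions.

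Our results concern code length. We do not claim that the codes are computationally efficient.

## V. Dimension and prediction

We start with the inequality that produces $\sigma$, which is due to Specht [20].

**Lemma 1:** If a random variable $h$ takes values in $[0,\beta]$, with $\beta>0$, then

$$\mathbb Eh+\log\mathbb Ee^{-h}\le\sigma(\beta)\le\beta^2/8 .$$

The first inequality is an equality for a suitable $h$ with values in $\{0,\beta\}$.

*Proof:* Let $\mathbb Eh=p\beta$. By convexity, the left side is at most $p\beta+\log(1-p(1-e^{-\beta}))$, with equality if $h\in\{0,\beta\}$. The maximum over $p\in[0,1]$ is $\sigma(\beta)$. The second inequality is Hoeffding's lemma. ∎

A *pair* $(S,Z)$ consists of two disjoint sets. A family of pairs *shatters* $Y$ if for each $B\subseteq Y$ it has a pair with $B\subseteq S$ and $Y\setminus B\subseteq Z$. Its *dimension* is the largest size of a shattered set. When every $Z$ is the complement of $S$, this is the VC dimension. A set $F\subseteq Y$ *separates* $(S,Z)$ on $Y$ if $S\cap Y\subseteq F\subseteq Y\setminus Z$. Throughout, $d$ is a positive integer.

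**Lemma 2 ([15]):** Let $\mathcal H$ have dimension at most $d$, and let $r\ge\max(d,|Y|)$. There is a list of at most $\exp(2d\log^2(er/d))$ sets such that every pair of $\mathcal H$ is separated on $Y$ by one of them.

*Proof:* For $\mathcal G\subseteq\mathcal H$, let $w(\mathcal G)$ count the subsets of $Y$ that $\mathcal G$ shatters. Then $w(\mathcal H)\le(er/d)^d$. For $y\in Y$, let $\mathcal G^+$ and $\mathcal G^-$ consist of the pairs of $\mathcal G$ with $y\in S$ and with $y\in Z$, respectively. Neither shatters a set containing $y$. If both shatter $T$, then $\mathcal G$ shatters $T$ and $T\cup\{y\}$. Hence $w(\mathcal G^+)+w(\mathcal G^-)\le w(\mathcal G)$.

Given $(S,Z)\in\mathcal H$, start with $\mathcal G=\mathcal H$ and scan $Y$ in a fixed order. By default, put $y$ in $F$ exactly when $w(\mathcal G^+)\ge w(\mathcal G^-)$. If this would violate separation, reverse the decision and replace $\mathcal G$ by whichever of $\mathcal G^\pm$ contains $(S,Z)$.

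Each reversal at least halves $w(\mathcal G)$, which remains at least 1. So there are at most $\rho=d\log_2(er/d)$ reversals, and their positions determine $F$. The number of possibilities is at most

$$\sum_{i\le\rho}\binom ri\le(r/d)^\rho(1+d/r)^r\le(er/d)^\rho .\qquad∎$$

Let $\varphi(y)=5y^{-1}\log^2(2ey)$, which tends to 0 as $y\to\infty$.

**Lemma 3:** Let $\mathcal H$ have dimension at most $d$, and let $s\ge d$.

(a) Fix a sequence $y_1,\dots,y_{2s}$. For $I\subseteq[2s]$, let $\Delta(I)$ be the largest number of terms in $Z$, over pairs whose $S$ contains $\{y_i:i\in I\}$, or 0 if there is no such pair. If $I$ is a uniformly random $s$-subset, then $\mathbb E\Delta(I)\le s\varphi(s/d)$.

(b) Let $Y_1,\dots,Y_n$ be exchangeable, with $n\ge2s$. Suppose a pair of $\mathcal H$ whose $S$ contains $Y_1,\dots,Y_s$ is chosen as a function of these terms and independent randomness. Then $\Pr(Y_i\in Z)\le\varphi(s/d)$ for $i>s$.

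*Proof:* Take the list of Lemma 2 for the points $y_i$, with $r=2s$, and let $N$ be its size. If $\Delta(I)\ge a$, then some listed set omits at least $a$ terms and $I$ avoids all their positions. For a given set this has probability at most $2^{-a}$. Therefore

$$\mathbb E\Delta(I)\le\sum_{a\ge1}\min(1,N2^{-a})\le\log_2N+2\le s\varphi(s/d).$$

For (b), at most $\Delta([s])$ of $Y_{s+1},\dots,Y_{2s}$ lie in $Z$. By exchangeability, (a) bounds $\mathbb E\Delta([s])$, and $\Pr(Y_i\in Z)$ is the same for all $i>s$. ∎

For a class $\mathcal Q$ over $A$ and a *margin* $\beta>0$, define the following pairs, with $P\in\mathcal Q$ and $t>0$ both varying:

$$\begin{aligned}\text{band pairs:}&\quad(\{t\le P\le et\},\ \{P\le e^{-\beta}t\}),\\ \text{level pairs:}&\quad(\{P\ge t\},\ \{P\le e^{-\beta}t\}).\end{aligned}$$

**Lemma 4:** Let $\mathcal P$ be hereditary with contrast $\gamma<\beta$. There is a $d$ such that, for every $A$, the band pairs of $\mathcal P_A$ have dimension at most $d$. If $\mathcal P$ is closed under capping, the same holds for the level pairs.

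*Proof:* For intervals $I\subseteq[1,e]$ and $I'\subseteq[0,e^{-\beta}]$, let $\mathcal H(I,I')$ be the family of pairs $(\{P/t\in I\},\{P/t\in I'\})$ with $P\in\mathcal P_A$ and $t>0$.

Fix $(a,b)\in[1,e]\times[0,e^{-\beta}]$. Since $b/a<e^{-\gamma}$, the class does not contain $(b/a)$-cubes. Let $r$ and $\delta$ witness this. If $I\times I'$ lies in a small enough neighborhood of $(a,b)$, then $\mathcal H(I,I')$ shatters no $r$-element set $Y$. Indeed, conditioning the shattering distributions on $Y$ would approximate every $U_B^{b/a}$ within $\delta$. The neighborhood does not depend on $A$.

By compactness, we can partition $[1,e]$ into intervals $I_1,\dots,I_q$ and $[0,e^{-\beta}]$ into intervals $I'_1,\dots,I'_q$ so that every $\mathcal H(I_i,I'_j)$ has dimension at most $d_0$. Here $q$ and $d_0$ do not depend on $A$.

Let $|Y|=r\ge d_0$. Given $P$ and $t$, let $F_{ij}$ be a set from the list of Lemma 2 that separates the corresponding pair of $\mathcal H(I_i,I'_j)$ on $Y$. Then $\bigcup_i\bigcap_jF_{ij}$ separates the band pair of $(P,t)$. If the band pairs shatter $Y$, it follows that

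$$2^r\le\exp\big(2q^2d_0\log^2(er/d_0)\big),$$

which bounds $r$.

Finally, let $\min(P,t)/z$ be the capped distribution. Its band pair at threshold $t/z$ is the level pair of $(P,t)$. ∎

## VI. A code with bounded per-sample redundancy

Our main code will predict most samples well, but a small constant fraction will be exceptions. We cannot afford $\log k$ nats for each of these. This section builds a code that pays only a constant per sample beyond the ideal length, plus one initial cost.

Call a sequence *covered* by a family of pairs if all its terms lie in the set $S$ of a single pair.

**Lemma 5:** There is an absolute constant $c$ with the following property. Let $\mathcal H$ be a family of pairs in $A$, of dimension at most $d$, with $|A\setminus Z|\le N$ for every pair. For each $r$ there are a length $r'\le\min(r,cd)$, depending only on $r$ and $d$, and an at most $(81N)^{r-r'}$-to-one map that takes each covered sequence of length $r$ to a subsequence of length $r'$.

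*Proof:* Let $c$ be a multiple of 4 with $\varphi(c/2)\le1/2$, and let $b=cd$. For every set contained in some $S$, fix in advance one pair whose $S$ contains it.

Suppose $r\ge b$. Applying Lemma 3(a) to the first $b$ terms gives a set $I$ of $b/2$ positions with $\Delta(I)\le b/4$. Let $(S,Z)$ be the pair fixed for $\{y_i:i\in I\}$. At least $b/4$ of the other $b/2$ terms lie outside $Z$. Delete exactly $b/4$ of them.

To undo the deletion, first specify which of the $b$ positions were in $I$, which were deleted, and which were neither. Together with the shortened sequence, this determines $Z$. Then specify the deleted symbols within $A\setminus Z$. There are at most $3^bN^{b/4}=(81N)^{b/4}$ choices.

The shortened sequence is still covered. Repeat until its length is less than $b$. ∎

From now on $|A|\le k$ and $k\ge3$. We say that $\mathcal Q$ has *complexity $\Lambda$ at margin $\beta$* in either of two cases:

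- its band pairs have dimension at most $d$, and $\Lambda=d\log^2k$;
- its level pairs have dimension at most $d$, and $\Lambda=d\log k$.

For $\eta\in(0,1]$, let $t_j=e^{-\eta j}$ and $L=1+\lceil\eta^{-1}\log(k/\eta)\rceil$. The *label* $\ell_P(x)$ is the least $j\in[L-1]$ with $P(x)\ge t_j$, or $L$ if there is none. Writing $j=\ell_P(x)$, we have

$$t_j\le P(x)\le t_{j-1}\ \text{ if }j<L,\qquad P(x)\le t_{L-1}\le\eta/k\ \text{ if }j=L.\tag{3}$$

Let $x^r_P$ denote the labeled sequence $((x_i,\ell_P(x_i)))_{i\le r}$.

**Lemma 6:** Let $\mathcal Q$ have complexity $\Lambda$ at margin $\beta$. There are a constant $C_0=C_0(\beta,\eta)$ and distributions $W_r$ over $(A\times[L])^r$, $r\ge0$, such that for all $P\in\mathcal Q$ and $x^r\in A^r$,

$$W_r(x^r_P)\ge e^{-C_0(r+\Lambda)}P^r(x^r).$$

*Proof:* Implicit constants depend only on $\beta$ and $\eta$. For $j<L$, let $N_j$ be the least number among $1,2,4,\dots$ that is at least $|\{P>e^{-\beta}t_j\}|$. Let $N_L$ be the least such number that is at least $k$. Call $(N_1,\dots,N_L)$ the *profile* of $P$. Profiles are nondecreasing, so there are at most $2^{L+\log_2k+2}=k^{O(1)}$ of them.

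A symbol $x$ is counted at level $j<L$ only if $t_{j-1}<e^{\beta+\eta}P(x)$. Summing a geometric series for each $x$ gives

$$\sum_{j=1}^LN_jt_{j-1}\le\frac{2e^{\beta+\eta}+1}{1-e^{-\eta}}+2=:C_1.\tag{4}$$

Fix a profile and labels $j_1,\dots,j_r$, and let label $j$ occur $r_j$ times. We claim that the number of sequences $x^r$ that receive these labels from some $P\in\mathcal Q$ with this profile is at most

$$e^{O(\Lambda)}\prod_{j=1}^L(81N_j)^{r_j}.\tag{5}$$

For $j<L$, let $\mathcal H_j$ consist of the band pairs, or in the second case the level pairs, at threshold $t_j$ of the distributions with this profile. These pairs satisfy $|A\setminus Z|\le N_j$.

*Band pairs.* By (3), the subsequence with label $j<L$ is covered by $\mathcal H_j$. By Lemma 5 it has at most $k^{cd}(81N_j)^{r_j}$ possible values. The subsequence with label $L$ has at most $N_L^{r_L}$. Since $k^{cdL}=e^{O(d\log^2k)}$, this proves (5).

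*Level pairs.* Here we carry the undeleted terms from each level to the next. Set $s_0=0$. At stage $j=1,\dots,L-1$, append the terms with label $j$ to the $s_{j-1}$ survivors of the previous stage. All these terms have probability at least $t_j$, so the resulting sequence is covered by $\mathcal H_j$. Lemma 5 leaves $s_j\le cd$ survivors, where $s_j$ depends only on the labels. Undoing the stages bounds the number of sequences by

$$N_L^{r_L+s_{L-1}}\prod_{j<L}(81N_j)^{r_j+s_{j-1}-s_j}\le\prod_{j\le L}(81N_j)^{r_j}\cdot\prod_{j<L}\Big(\frac{N_{j+1}}{N_j}\Big)^{s_j}.$$

Each ratio is at least 1, so the last product is at most $(N_L/N_1)^{cd}\le(2k)^{cd}$. This again proves (5).

Give every labeled sequence that arises from some $P\in\mathcal Q$ the weight $\prod_it_{j_i-1}$. By (3), this is at least $P^r(x^r)$. Summing (5) over labels and profiles and using (4), the total weight is at most $e^{O(\Lambda)}(81C_1)^r$. Normalizing gives $W_r$. ∎

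## VII. Upper bound on hereditary redundancy

**Theorem 7:** Let $\mathcal Q$ have complexity $\Lambda$ at margin $\beta$. For every $\epsilon>0$ there is a $C=C(\beta,\epsilon)$ such that, for all $n$,

$$\hat R(\mathcal Q^n)\le(\beta+\epsilon)n+C\Lambda,\qquad\overline R(\mathcal Q^n)\le(\sigma(\beta)+\epsilon)n+C\Lambda .$$

*Proof:* Fix $\eta\in(0,1/2]$, let $\beta'=\beta+\eta$, and take $C_0$ from Lemma 6. Choose $\delta\in(0,1/2]$ with $\delta(C_0+\log(1/\delta)+2)\le\eta$. Let $s=c'dL$, where the positive integer $c'$ satisfies $\varphi(c')\le\eta\delta$. Then $s=O(\Lambda)$, with constants depending only on $\beta$ and $\eta$. If $n<2s$, the marginal of $W_n$ on $A^n$ proves the theorem. So assume $n\ge2s$.

*Prediction.* Associate with each $P'\in\mathcal Q$ the following pair in $A\times[L]$:

$$S=\{(x,j):\ell_{P'}(x)=j\},\qquad Z=\{(x,j):j<L,\ P'(x)\le e^{-\beta}t_j\}.$$

A shattered set has no point with label $L$, and at most $d$ points with each other label. So this family has dimension at most $dL$.

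Fix $P\in\mathcal Q$, let $X^n$ be exchangeable, and let $M=X^s_P$. Suppose that $P'\in\mathcal Q$ is chosen from $M$, possibly at random, and gives $X^s$ the same labels as $P$ does. Then

$$\Pr\Big(P(X_i)>e^{\beta'}\big(P'(X_i)+\eta/k\big)\Big)\le\eta\delta\qquad(i>s).\tag{6}$$

Indeed, by (3) this event forces $(X_i,\ell_P(X_i))$ into the set $Z$ of $P'$, and Lemma 3(b) applies.

*The code.* Suppose we have a rule that assigns a positive function $v$ on $A$ to each labeled sequence $M$ of length $s$. Write $|v|=\sum_xv(x)$. Let $Q_n$ be the distribution generated as follows.

1) Draw $M$ from $W_s$ and use its symbols as the first $s$ terms.
2) Mark each later position independently with probability $\delta$.
3) If $r$ positions are marked, fill them with the symbols of a draw from $W_r$.
4) Fill the remaining positions independently from $v/|v|$.

Given $P$ and $x^n$ with $P^n(x^n)>0$, we bound $Q_n(x^n)$ from below by one way of generating it. Use the labels of $P$, and mark exactly those $i>s$ with $P(x_i)>e^{\beta'}v(x_i)$. If there are $E$ marks, Lemma 6 gives

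$$\log\frac{P^n(x^n)}{Q_n(x^n)}\le C_0(s+2\Lambda)+E\Big(C_0+\log\frac1\delta\Big)+2\delta n+\sum_{\substack{i>s\\ \text{unmarked}}}\log\frac{|v|P(x_i)}{v(x_i)}.\tag{7}$$

Whenever $\mathbb EE\le\delta n$, the terms before the sum have mean at most $\eta n+O(\Lambda)$.

*Worst case.* For each possible $M$, fix a $P'\in\mathcal Q$ that gives its symbols those labels, and let $v=P'+\eta/k$. For a random rearrangement of any sequence, (6) gives $\mathbb EE\le\delta n$. Every summand in (7) is at most $\beta'+\log(1+\eta)$. By (F3),

$$\hat R(\mathcal Q^n)\le(\beta+3\eta)n+O(\Lambda).$$

*Average case.* By (F2), we may draw $P$ from a finitely supported prior, draw $X^n$ from $P^n$, and let the code depend on the prior. We base $v$ on a low quantile of the posterior. Let $q(x)$ be the least number with

$$\Pr(P(x)\le q(x)\mid M)\ge\eta,$$

and let $v=q+\eta/k$.

Draw $P'$ from the posterior given $M$, using fresh randomness. It gives $X^s$ the same labels as $P$, so (6) holds conditionally on $P$. Given $P$ and $X^n$, we have $P'(X_i)\le q(X_i)$ with probability at least $\eta$. If position $i$ is marked, this implies the event in (6). Hence each position is marked with probability at most $\delta$.

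Since $\Pr(P(x)<q(x)\mid M)\le\eta\le1/2$, we have $q(x)\le2\,\mathbb E[P(x)\mid M]$, and so $\sum_xq(x)\le2$. The excess mass $\xi=\sum_x(v(x)-P(x))^+$ therefore satisfies

$$\mathbb E\xi\le\eta+\eta\,\mathbb E\sum_xq(x)\le3\eta .$$

Let $h(x)$ be $\log(P(x)/v(x))$ clipped to $[0,\beta']$, and let $G=\sum_xP(x)e^{-h(x)}\ge e^{-\beta'}$. Pointwise, $v\le Pe^{-h}+(v-P)^+$. Thus $|v|\le G+\xi$, and each summand in (7) is at most

$$h(X_i)+\log G+e^{\beta'}\xi .\tag{8}$$

At a marked position $h(X_i)=\beta'$, so (8) is nonnegative there. We may therefore sum (8) over all $i>s$. Given $P$ and $M$, the function $h$ is fixed and $X_i$ has distribution $P$. By Lemma 1, the conditional mean of (8) is at most $\sigma(\beta')+e^{\beta'}\xi$. Consequently,

$$\overline R(\mathcal Q^n)\le\big(\sigma(\beta+\eta)+3\eta e^{\beta+\eta}+\eta\big)n+O(\Lambda).$$

Taking $\eta$ small proves both bounds. ∎

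Applying Lemma 4 with $\beta$ slightly larger than $\gamma$ gives the following.

**Corollary 8:** Let $\mathcal P$ be hereditary with contrast $\gamma<\infty$. For every $\epsilon>0$ there is a $C$ such that, for all $n$ and all $k\ge3$,

$$\hat R(n,k)\le(\gamma+\epsilon)n+C\log^2k,\qquad\overline R(n,k)\le(\sigma(\gamma)+\epsilon)n+C\log^2k .$$

If $\mathcal P$ is closed under capping, $\log^2k$ may be replaced by $\log k$. ∎

## VIII. Upper bound for level sets of finite VC dimension

The next proof averages a distribution over cells, as in [1]. Here the cells depend on the distribution, and the decoder learns them from the data.

**Theorem 9:** Suppose the level sets of the members of $\mathcal Q$ form a family of VC dimension at most $d$. Let $\Lambda=d\log k$ and $u=n/\Lambda\ge3$. Then, with an absolute implicit constant,

$$\hat R(\mathcal Q^n)=O(\Lambda u^{1/3}\log^4u).$$

*Proof:* If $n>k^4$, then (F1) gives $\hat R\le k\log(n+1)=O(n^{1/3})$. So assume $n\le k^4$. Enlarge $\mathcal Q$ to all distributions whose level sets belong to the given family. This class is compact, being the union, over chains in the family, of the mixtures of uniform distributions on the sets of the chain.

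*Reduction to step distributions.* Fix $x^n$, and let $P\in\mathcal Q$ maximize its probability, which we may assume is positive. Small changes in the distinct positive values of $P$ preserve its level sets. Hence each nonempty set $\{P=t\}$, $t>0$, has probability equal to its empirical frequency. In particular, all positive values of $P$ are at least $1/(nk)\ge k^{-5}$.

Let $\theta=u^{-1/3}$ and $J=1+\lceil5\theta^{-1}\log k\rceil$. For $j\in[J]$, call $\{e^{-\theta j}<P\le e^{-\theta(j-1)}\}$ the $j$th *cell* of $P$. Let $\bar P$ be obtained by averaging $P$ over each cell. It has the same cells as $P$ and belongs to $\mathcal Q$. Since $P/\bar P$ is constant on each set $\{P=t\}$, $t>0$,

$$\log\frac{P^n(x^n)}{\bar P^n(x^n)}=nD(P\|\bar P)\le n\sigma(\theta)\le\Lambda u^{1/3},\tag{9}$$

where we applied Lemma 1 within each cell.

The *signature* of $\bar P$ records $\lfloor u\log\bar P\rfloor$ on each cell, with a blank for an empty cell. There are at most $(u+3)^J$ signatures. Let $\mathcal T$ consist of the members of $\mathcal Q$ that are supported on their $J$ cells, are constant on each, and have the signature of $\bar P$. If two members of $\mathcal T$ put $x$ in the same cell, their values at $x$ differ by a factor of at most $e^{1/u}$.

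*Guessing cells.* To each member of $\mathcal T$ associate the pair formed by $\{(x,j):x\text{ is in its }j\text{th cell}\}$ and its complement. Each cell is a difference of two level sets. By Sauer's lemma, if such differences shatter $r\ge d$ points, then $2^r\le(er/d)^{2d}$, so $r\le10d$. The pairs therefore have dimension at most $d'=10dJ=\Theta(\Lambda u^{1/3})$.

Let $X^n$ be a random rearrangement of $x^n$. For position $i$, let $s$ be the largest of $d',2d',4d',\dots$ with $s<i$ and $s\le n/2$. Using a fixed rule, choose a $P_i\in\mathcal T$ that puts $X_1,\dots,X_s$ in the same cells as $\bar P$ does. Mark position $i$ if there is no such $s$, or if $P_i$ and $\bar P$ disagree on the cell of $X_i$.

There are $O(\log u)$ values of $s$, and each serves at most $3s$ positions. By Lemma 3(b), the number $E$ of marks satisfies

$$\mathbb EE\le2d'+\sum_s3s\,\varphi(s/d')=O(d'\log^3u).$$

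*The code.* Send the signature. Send the marks, using probability $1/u$ for a mark. Send the marked symbols with their labels under $\bar P$ by Lemma 6, applied with $\beta=\eta=1$ and with $k^5$ in place of $k$. The level pairs have dimension at most $d$, so this costs $O(E+\Lambda)$ beyond the ideal length under $\bar P$. None of these symbols receives the last label, so each label leaves $O(1/\theta)$ possible cells. Send those cells as well.

Finally, send the unmarked symbols in order, using $P_i$ at position $i$. The decoder can compute $P_i$, because the cell of each earlier symbol was either sent or guessed correctly.

The total length exceeds $-\log\bar P^n(x^n)$ by at most

$$J\log(u+3)+O(n/u)+O(\Lambda)+O(E\log u),$$

whose mean is $O(\Lambda u^{1/3}\log^4u)$. Adding (9) and applying (F3) completes the proof. ∎

## IX. Lower bounds

**Theorem 10:** Let $\mathcal P$ be hereditary with contrast $\gamma$. Let $k\to\infty$ with $n=o(k)$ and $\log^2k=o(n)$. Then (1) holds if $\gamma<\infty$, and (2) holds if $\gamma=\infty$. If $\mathcal P$ is closed under capping, $\log k=o(n)$ suffices in place of $\log^2k=o(n)$. The lower bounds require only $n=o(k)$.

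*Proof:* For $\gamma<\infty$ the upper bounds are Corollary 8. For $\gamma=\infty$, (F1) gives $\hat R\le n\log(e(n+k)/n)$.

For the lower bounds we may assume $\gamma>0$, so that $\mathcal P$ contains $\lambda$-cubes with $\lambda=e^{-\gamma}$. For fixed $n$ and $k$, the sum in (F1) and the mutual information in (F2) depend continuously on a finite list of distributions. We may therefore compute with the exact distributions $U_B^\lambda$ over $k$ symbols.

*Worst case.* Given $x^n$, let $B$ be its set of symbols. Under $U_B^\lambda$ the sequence has probability at least $(n+\lambda k)^{-n}$. By (F1),

$$\hat R(n,k)\ge n\log\frac1{\lambda+n/k},$$

which is the required bound for both finite and infinite $\gamma$.

*Average case.* Let $B$ be a uniformly random subset of size $a$, and let $z=a+\lambda(k-a)$. Given $X^{i-1}$, every symbol has predictive probability at most $1/z$. By symmetry, every unseen symbol has predictive probability at most $1/(k-n)$. Moreover, $X_i$ repeats an earlier symbol with probability at most $n/z$. Thus

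$$H(X_i\mid X^{i-1})\ge\log(k-n)-\frac nz\log\frac kz .$$

With $U$ denoting the uniform distribution, (F2) gives

$$\frac{\overline R(n,k)}n\ge D(U_B^\lambda\|U)+\log\Big(1-\frac nk\Big)-\frac nz\log\frac kz .\tag{10}$$

If $\lambda>0$, then $z\ge\lambda k$ and the last two terms vanish. Writing $p=U_B^\lambda(B)$, we have

$$D(U_B^\lambda\|U)=p\gamma+\log(1-p(1-e^{-\gamma})).$$

Choose $a$ so that $p$ tends to the maximizer in Lemma 1. The right side of (10) then tends to $\sigma(\gamma)$.

If $\lambda=0$, take $a=z=\lceil n\log(k/n)\rceil$. The right side of (10) is then $(1-n/a)\log(k/a)-o(1)=(1-o(1))\log(k/n)$. ∎

**Corollary 11:** Let $\mathcal P$ be hereditary with contrast $\gamma$.

(a) Suppose $\gamma=0$, and fix $\epsilon>0$. For every $A$ with $|A|\le k$, there is an estimator that uses $O(\log^2k)$ samples from an arbitrary distribution $\mu$ over $A$ and returns $\hat P$ with

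$$\mathbb E\,D(\mu\|\hat P)\le\inf_{P\in\mathcal P_A}D(\mu\|P)+\epsilon .$$

If $\mathcal P$ is closed under capping, $O(\log k)$ samples suffice.

(b) Suppose $\gamma>0$. For every even $k$ there is an alphabet $A$ of size $k$ on which every estimator using at most $k/4$ samples has expected $\ell_1$ error at least $(1-e^{-\gamma})/5$ for some member of $\mathcal P_A$.

*Proof:* (a) By Corollary 8, $\hat R(\mathcal P_A^n)\le\epsilon n$ for an $n$ of the stated order. The optimal code then satisfies $D(\mu^n\|Q_n)\le nD(\mu\|P)+\epsilon n$ for all $P\in\mathcal P_A$. Return $Q_n(\cdot\mid X^{i-1})$ for a uniformly random $i\in[n]$, and apply the chain rule.

(b) Use the prior in the preceding proof with $a=k/2$. The unseen symbols include between $k/4$ and $k/2$ members of $B$, and likewise of its complement. By symmetry, each unseen symbol lies in $B$ with posterior probability between $1/3$ and $2/3$. Its two possible probabilities differ by at least $(1-\lambda)/k$. The expected error is therefore at least $\frac{3k}4\cdot\frac{1-\lambda}{3k}=\frac{1-\lambda}4$. A sufficiently close approximation of the cube gives the claim. ∎

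Next we show that the conditions on $\log k$ in Theorem 10 are sharp.

**Proposition 12:** Some hereditary class of contrast 0 is closed under capping and has $\overline R(n,k)=\log k$ for all $n\ge1$. Some hereditary class of contrast 0 has $\overline R(n,k)=\Omega(\log^2k)$ for all $n\ge\log k$.

*Proof:* The point masses give the first example.

For the second, let $\mathcal X$ be the disjoint union of blocks $V_{j,a}$ of size $2^j$, for $j,a\ge1$. Each sequence $(a_1,a_2,\dots)$ defines a weight function equal to $2^{-j}$ on $V_{j,a_j}$ for each $j$, and to 0 elsewhere. Let $\mathcal P$ consist of the normalized restrictions of these functions.

Two symbols in the same block always have equal probabilities. For two symbols in different blocks, one probability is always at least twice the other. So for $\lambda<1$, not even two symbols can approximate a $\lambda$-cube arbitrarily well, and $\gamma=0$.

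Let $r=\lfloor(\log_2k-1)/2\rfloor$. The blocks with $j\le r$ and $a\le2^r$ contain at most $k$ symbols. On this alphabet, choose $a_1,\dots,a_r$ independently and uniformly from $[2^r]$. Each sample reveals $a_j$ for a uniformly random $j$. When $n\ge r$, each $a_j$ is revealed with probability at least $1/2$. By (F2), $\overline R(n,k)\ge\frac12r^2\log2$. ∎

Our last theorem classifies the constraints that depend only on the order of the probabilities.

**Theorem 13:** Every ordinal hereditary class satisfies exactly one of the following as $k\to\infty$ with $\log k=o(n)$ and $n=o(k)$.

1) Both redundancies are $O(\log k)$.
2) Both are $\Omega\big(n^{1/3}\log^{2/3}k\big)$ and $O\big(n^{1/3}\log^{2/3}k\cdot\log^4(n/\log k)\big)$.
3) Both are $(1+o(1))\,n\log(k/n)$.

*Proof:* Suppose first that the level sets of $\mathcal P_A$ have unbounded VC dimension as $A$ varies. Taking $\psi$ to be the indicator of $[t,1]$ and then conditioning on a shattered set produces every $U_B^0$. Hence $\gamma=\infty$, and case 3 holds by Theorem 10.

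Now suppose the VC dimension is always at most $d$. If every member takes at most $r$ distinct positive values, it is specified by at most $r$ level sets and $r$ masses. Sauer's lemma and (F1) give $\hat R\le rd\log(k+1)+r\log(n+1)$, which is case 1.

Otherwise, for every $k$ some member takes $k$ distinct positive values. Conditioning on one symbol of each value and varying $\psi$ produces all monotone distributions over $k$ symbols. Theorem 9 gives the upper bound in case 2. For the lower bound we use a construction in the style of Birgé [21].

Let $\eta=(\log k/n)^{1/3}$ and $b=\lfloor\log k/(32\eta)\rfloor$. Take $2b$ consecutive intervals, the $j$th of size $\lceil\eta^{-1}e^{4\eta j}\rceil$. Their total size is $O(\eta^{-2}k^{1/4})=o(k)$. For independent uniform signs $\tau_1,\dots,\tau_b$, spread the masses $(1+\tau_i\eta)/(2b)$ and $(1-\tau_i\eta)/(2b)$ uniformly over intervals $2i-1$ and $2i$. For small $\eta$, consecutive sizes have ratio at least $e^{3\eta}\ge(1+\eta)/(1-\eta)$, so the distribution is monotone.

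Given the signs, the difference between the sample counts of these two intervals has mean $\tau_in\eta/b$ and variance at most $n/b$. By Chebyshev's inequality, its sign differs from $\tau_i$ with probability at most $b/(n\eta^2)\le1/32$. Independence of the signs, Fano's inequality, and (F2) give

$$\overline R(n,k)\ge\sum_{i=1}^bI(\tau_i;X^n)\ge b/2=\Omega\big(n^{1/3}\log^{2/3}k\big).\qquad∎$$
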